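# Scoring from contests by marking down overrated teams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives an elementary proof of the main theorem of Schnakenberg and Penn (2014). For any finite collection of contests in which all teams are pairwise comparable, there are positive Luce scores, unique up to a common factor, under which every team's expected performance equals its actual performance. Contests may have any size, any positive numbers of entries and any division of a unit prize. The proof starts all scores at one and repeatedly marks down the overrated teams, adapting a device of Fortet (1940). A single monotonicity property drives both existence and uniqueness. The argument uses no fixed point theorem and, unlike the classical likelihood proof, no objective function, compact set or derivative. It also constructs the scores.

## 1. INTRODUCTION

Scores assigned to competitors ought to account for the results those competitors achieved. In the model of Schnakenberg and Penn (2014), each *contest* divides a unit prize among some teams, and each entry is expected to win a share proportional to its team's score. Their main theorem assumes that the teams are *pairwise comparable*: however they are split into two groups, each group has won something in a contest involving the other. It concludes that exactly one vector of scores, up to scale, predicts every team's total winnings correctly.

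An example shows how such scores can be found. Suppose that Team 1 takes two thirds of the prize in a contest with Team 2, and Team 2 takes two thirds in a contest with Team 3. The actual totals are $2/3$, $1$ and $1/3$. Give every team a score of one, and call a team *overrated* if its expected total exceeds its actual total. In each round, multiply the score of every overrated team by the ratio of its actual total to its expected total, and leave the other scores alone.

| Round | Scores | Expected totals |
|---|---|---|
| 0 | 1, 1, 1 | 0.500, 1.000, 0.500 |
| 1 | 1, 1, 0.667 | 0.500, 1.100, 0.400 |
| 2 | 1, 0.909, 0.556 | 0.524, 1.097, 0.379 |
| 3 | 1, 0.829, 0.488 | 0.547, 1.082, 0.371 |
| Limit | 1, 0.5, 0.25 | 0.667, 1.000, 0.333 |

The scores converge because they never rise. Notice also that Teams 2 and 3, once marked down, are never expected to win less than they really won. This happens in general, and together with comparability it keeps the scores from sinking to zero. These two observations make up nearly the whole existence proof.

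## 2. PREVIOUS APPROACHES TO EXISTENCE AND UNIQUENESS

For contests between pairs, the theorem goes back to Zermelo (1929) and Ford (1957), who obtain the scores by maximizing a likelihood. Hunter (2004) treats more general comparisons in the same way. The method adapts readily to divided prizes and multiple entries, and it gives the simplest earlier proof known to us. We therefore take it as the benchmark.

Jech (1983) treats pairs by a fixed point argument, which Schnakenberg and Penn extend to general contests. They estimate the performance of the teams lying above a large gap in the scores, use the estimate to build an invariant polytope, and apply Brouwer's theorem. For uniqueness they examine a team at which the ratio of two solutions is extreme. Our uniqueness proof is a short form of that standard argument, and the count in our Theorem 1 is a limiting form of their gap estimate.

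The problem can also be read as one of scaling a nonnegative matrix to given row and column sums. Qu, Galichon, Gao and Ugander (2023) develop this connection for Luce models, and Idel (2016) surveys proofs by potentials, entropy and fixed points. The update that multiplies *every* score by the ratio of actual to expected performance is Zermelo's iteration, known in that literature as Sinkhorn's.

The closest antecedent of our proof is Fortet's (1940) solution of the Schrödinger system, a continuous scaling problem; see Essid and Pavon (2018) and Léonard (2019). Two ideas used below are his: capping the iteration so that it becomes monotone, and using conservation of total mass to turn inequalities into equalities. His scheme acts on reciprocals of the scaling factors and includes a floor that we do not need. Its analysis assumes a positive kernel (Léonard 2019, Hypotheses 5.4), which here would mean that every team enters every contest. Our Lemma 1 and Theorem 1 replace that assumption with pairwise comparability. Agrawal, Zadimoghaddam and Mirrokni (2018) use related reasoning about over- and under-allocated vertices to find approximate matchings.

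Section 3 states the model and gives the complete proof, which relies on none of these results. Section 4 compares it with the likelihood proof, and Section 5 concludes.

## 3. THE MODEL

Let $N$ be a set of $n$ teams. The case $n=1$ is trivial, so take $n\ge 2$. Let $\mathscr B$ be a list of $b$ contests, each a nonempty subset of $N$. The same subset may occur several times, with different data. In contest $B$, team $i\in B$ has $t_i(B)>0$ entries, not necessarily an integer number, and wins a share $r(i,B)\ge 0$, where $\sum_{i\in B}r(i,B)=1$. Write $S_i$ for the list of contests containing $i$.

A vector $v$ of positive scores is asked to satisfy two axioms. The first extends that of Luce (1959).

**Axiom 1** *The expected share of team $i$ in contest $B$ is*
$$P_v(i,B)=\frac{t_i(B)v_i}{\sum_{j\in B}t_j(B)v_j}.$$

The expected and actual totals of team $i$ are
$$E_i(v)=\sum_{B\in S_i}P_v(i,B),\qquad A_i=\sum_{B\in S_i}r(i,B).$$

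**Axiom 2** *$E_i(v)=A_i$ for every team $i$.*

We call such a $v$ a *solution*. Multiplying all scores by one positive number changes no expected share, so it takes solutions to solutions.

**Definitions:** Team $i$ is *comparable* to team $j$ if there is a chain $i=i_1,\dots,i_\ell=j$ in which each team before the last won a positive share of some contest that included the next. The teams are *pairwise comparable* if each is comparable to every other.

We assume pairwise comparability throughout this section. The first step of a chain starting at $i$ shows that $A_i>0$. Hence every team plays, and allowing zero scores would add no solutions.

### 3.1. *Existence and uniqueness of scores*

Two identities follow directly from the definitions. Since each contest distributes one unit,
$$\sum_{i\in N}E_i(v)=b=\sum_{i\in N}A_i. \tag{1}$$
Also,
$$\frac{E_i(v)}{v_i}=\sum_{B\in S_i}\frac{t_i(B)}{\sum_{j\in B}t_j(B)v_j}, \tag{2}$$
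and *no term on the right of (2) decreases when scores are lowered.*

Set $v^0=(1,\dots,1)$ and
$$v_i^{k+1}=v_i^k\,\min\left\{1,\frac{A_i}{E_i(v^k)}\right\}. \tag{3}$$
Team $i$ is *marked down* in round $k$ if $E_i(v^k)>A_i$. Each sequence $v_i^0,v_i^1,\dots$ is positive and nonincreasing, so it has a limit $v_i^*\ge0$. Lemma 1 shows that a markdown never overshoots, and Theorem 1 deduces that the limit is positive.

**Lemma 1** *Once team $i$ has been marked down, $E_i(v^k)\ge A_i$ in every later round $k$.*

*Proof:* Since $v^{k+1}\le v^k$ in every coordinate, (2) gives
$$E_i(v^{k+1})\ \ge\ \frac{v_i^{k+1}}{v_i^k}\,E_i(v^k)\ =\ \min\{E_i(v^k),A_i\}.$$
So the inequality $E_i\ge A_i$ passes from each round to the next. □

**Theorem 1** *If the teams are pairwise comparable, then $v_i^*>0$ for every $i$.*

*Proof:* Suppose that $Z=\{i:v_i^*=0\}$ is nonempty. Every member of $Z$ is marked down at some time, so by Lemma 1,
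$$E_i(v^k)\ge A_i\quad\text{for all } i\in Z \text{ and all large } k. \tag{4}$$
If $Z=N$, then (1) makes these equalities, and the scores stop changing while still positive. Thus $Z\ne N$.

Let $m$ be the number of contests lying wholly within $Z$. They contribute exactly $m$ to both the expected and the actual total of $Z$. Every other contest includes a team whose score has a positive limit, so the expected share of $Z$ in it tends to zero. Yet $Z$ won a positive share of at least one such contest, because a chain from inside $Z$ to outside must leave $Z$ at some step. Hence
$$\lim_{k\to\infty}\sum_{i\in Z}E_i(v^k)=m<\sum_{i\in Z}A_i,$$
contradicting (4). □

**Corollary 1** *(Existence). If the teams are pairwise comparable, then $v^*$ is a solution.*

*Proof:* As $v^*$ is positive, letting $k\to\infty$ in (3) gives $E_i(v^*)\le A_i$ for every $i$. By (1), equality holds throughout. □

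**Theorem 2** *(Uniqueness). If the teams are pairwise comparable, then any two solutions $v$ and $w$ are proportional.*

*Proof:* Rescale $w$ so that $w\le v$, with equality in at least one coordinate. Whenever $w_i=v_i$, the sum in (2) has the same value $A_i/v_i$ at $w$ as at $v$. Each of its terms is at least as large at $w$, so the terms agree one by one. This forces $w_j=v_j$ for every $j$ that shares a contest with $i$. Equality therefore spreads along chains to every team. □

This completes the proof. Corollary 1 and Theorem 2 are the results with those numbers in Schnakenberg and Penn's paper. Their auxiliary Theorem 1 also follows. It asserts that the map $x\mapsto\big(x_i+A_i-E_i(e^{x_1},\dots,e^{x_n})\big)_{i\in N}$ sends some nonempty compact convex subset of $\{x:\sum_i x_i=0\}$ into itself. If a solution $v$ is scaled so that $\prod_i v_i=1$, the single point $(\log v_i)_{i\in N}$ is such a set.

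## 4. RELATIONSHIP TO MAXIMUM LIKELIHOOD PROOFS

**The likelihood argument.** Adapted to the present model, the classical existence proof has four steps.

1. Introduce the function $L(v)=\prod_{B}\prod_{i\in B}P_v(i,B)^{r(i,B)}$.
2. Use comparability to show that $L$ tends to zero at the boundary of the simplex.
3. Obtain an interior maximum from the extreme value theorem.
4. Compute $v_i\,\partial\log L/\partial v_i=A_i-E_i(v)$ and apply the first-order condition.

Uniqueness then needs a further idea, either strict concavity in normalized logarithmic scores or the monotonicity used in Theorem 2.

**What marking down saves.** The count in Theorem 1 plays the part of step 2, and every proof must use comparability somewhere. Steps 1, 3 and 4 are replaced by the recursion (3), the identity (1) and the one-line inequality of Lemma 1. That inequality comes from the same monotonicity that gives uniqueness. The proof thus uses only arithmetic, order, the limit laws and the convergence of a decreasing sequence of positive numbers. It also proves that an algorithm converges to the scores, which in the likelihood approach takes an additional argument.

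| Proof | Fixed point theorem | Compact set | Objective function and derivatives | Schedules covered |
|---|---|---|---|---|
| Schnakenberg and Penn | ✓ | ✓ | | Pairwise comparable |
| Likelihood | | ✓ | ✓ | Pairwise comparable |
| Fortet (finite case) | | | | Every team in every contest |
| Marking down | | | | Pairwise comparable |

Table 1: Tools required by several existence proofs.

**Limitations.** A tightly written likelihood proof takes about as much space as Section 3.1, so the gain over it lies in the ideas and prerequisites required rather than in the number of lines. We prove no rate of convergence for (3). Schnakenberg and Penn's separate claims about sampling (their Theorem 3) are not addressed here.

## 5. CONCLUSIONS AND EXTENSIONS

For pairwise comparable teams, the existence, uniqueness and computation of contest scores all rest on one observation: lowering scores cannot reduce any team's expected winnings per unit of its own score.

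The proof does not need the individual outcomes. Let $m(Z)$ be the number of contests contained in $Z$, and let $A_1,\dots,A_n$ be any targets satisfying
$$\sum_{i\in N}A_i=b,\qquad \sum_{i\in Z}A_i>m(Z)\quad\text{whenever }\emptyset\ne Z\subsetneq N.$$
Each $A_i$ is then positive. Adding the inequalities for $Z$ and its complement gives $m(Z)+m(N\setminus Z)<b$, so some contest meets both sets. Hence every team plays, and any two teams are linked by a chain of shared contests. Section 3.1 used comparability only through these facts and the displayed inequality. The recursion (3) therefore converges to positive scores with $E_i(v)=A_i$ for all $i$, and these are unique up to scale. This recovers, for connected schedules and unit prizes, the sufficiency of the classical condition for matrix scaling (see Qu et al. 2023, Assumption 3).

## REFERENCES

Agrawal, Shipra, Morteza Zadimoghaddam and Vahab Mirrokni. 2018. "Proportional Allocation: Simple, Distributed, and Diverse Matching with High Entropy." *Proceedings of Machine Learning Research* 80:99–108.

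Essid, Montacer and Michele Pavon. 2018. "Traversing the Schrödinger Bridge Strait: Robert Fortet's Marvelous Proof Redux." arXiv:1805.02695.

Ford, L. R., Jr. 1957. "Solution of a Ranking Problem from Binary Comparisons." *American Mathematical Monthly* 64(8):28–33.

Fortet, Robert. 1940. "Résolution d'un système d'équations de M. Schrödinger." *Journal de Mathématiques Pures et Appliquées* 19:83–105.

Hunter, David R. 2004. "MM Algorithms for Generalized Bradley-Terry Models." *Annals of Statistics* 32(1):384–406.

Idel, Martin. 2016. "A Review of Matrix Scaling and Sinkhorn's Normal Form for Matrices and Positive Maps." arXiv:1609.06349.

Jech, Thomas. 1983. "The Ranking of Incomplete Tournaments: A Mathematician's Guide to Popular Sports." *American Mathematical Monthly* 90(4):246–266.

Léonard, Christian. 2019. "Revisiting Fortet's Proof of Existence of a Solution to the Schrödinger System." arXiv:1904.13211.

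Luce, R. Duncan. 1959. *Individual Choice Behavior: A Theoretical Analysis*. New York: Wiley.

Qu, Zhaonan, Alfred Galichon, Wenzhi Gao and Johan Ugander. 2023. "On Sinkhorn's Algorithm and Choice Modeling." arXiv:2310.00260.

Schnakenberg, Keith E. and Elizabeth Maggie Penn. 2014. "Scoring from Contests." *Political Analysis* 22(1):86–114. Result numbers refer to the manuscript of August 4, 2013.

Zermelo, Ernst. 1929. "Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung." *Mathematische Zeitschrift* 29:436–460.
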